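\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Testing coverage and random utility: an exponential lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coverage functions are a standard model of influence, diversity and valuation in machine learning. Chakrabarty and Huang left open whether testing them in Hamming distance takes exponentially many value queries. We prove that it does: on $n$ items, the query complexity is $2^{\Theta(n)}$ for every fixed distance below $1/4$. The bound applies to adaptive testers with two-sided error. Our hard functions agree with a coverage function on any $2^{cn}$ sets, for a constant $c>0$, yet differ from every coverage function on almost a quarter of all sets. The same bound follows for testing whether a black-box model has only non-negative interactions, and whether choice probabilities come from a random utility model.
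\end{abstract}

\section{Introduction}

A \emph{coverage function} records how much of a weighted universe is covered by a set of items. Let $N=\{1,\ldots,n\}$ be the items, and let $w_A\ge0$ be the weight of the part of the universe that is covered by exactly the items in $A$. The value of $S\subseteq N$ is then
\begin{equation}\label{eq:cov}
f(S)=\sum_{\varnothing\ne A\subseteq N}w_A\,\mathbf 1[A\cap S\neq\varnothing].
\end{equation}
Every set function with $f(\varnothing)=0$ has a unique expansion \eqref{eq:cov} with real weights, so coverage is a condition on signs.

Coverage functions describe the spread of influence in networks \citep{kempe}, and they can be sketched and learned far more accurately than general submodular functions \citep{badan,fk}. Before relying on this, one would like to check that a given black box belongs to the class. In \emph{property testing}, an algorithm queries values of $f$. It must accept coverage functions, and reject functions that differ from every coverage function on more than an $\varepsilon$ fraction of the sets.

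\citet{ch} initiated the study of this problem. They reconstructed a coverage function with $u$ non-zero weights from $O(nu)$ queries. They also proved an exponential lower bound when distance is measured by the fraction of negative \emph{weights}. For the usual Hamming distance between \emph{values}, they left the exponential bound open, reducing it to a conjecture on the zeros of multilinear polynomials.

To see how much the two distances differ, take $f(S)=\mathbf 1[S=N]$. Its weights are $(-1)^{|A|+1}$, so about half are negative. Changing one value makes it the zero function.

We prove the exponential bound in Hamming distance unconditionally, by a different construction. As $2^n$ queries always suffice, this determines the complexity up to the constant in the exponent.

Neighbouring problems are easier. In $\ell_p$ distance, bounded coverage functions can be tested with a number of queries independent of $n$ \citep{bb}. In Hamming distance, submodularity can be tested with $(1/\varepsilon)^{O(\sqrt n\log n)}$ queries \citep{sv}; see \citet{py} for a recent lower bound. Thus coverage is strictly harder to test than submodularity. It remains hard when the input is promised to be monotone and submodular.

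The difficulty is that a tester may query anywhere, while Hamming distance sees only the sets of size $n/2\pm O(\sqrt n)$. Like \citet{ch}, we hide negative weights behind large positive weights on small sets. In our construction this mask dominates only on atypical sets. On typical sets, the negative weights are hidden by a second component, which uses at most one item from each of many blocks of constant size. That restriction largely survives any repair that changes fewer than a quarter of the values. It leaves too few possible repairs to fit a random perturbation.

Section~\ref{se:def} defines the testing problem. Section~\ref{se:main} states the lower bound and develops the construction. Section~\ref{se:app} applies it to feature interactions, random utility and functions of bounded range. Section~\ref{se:conc} concludes. Proofs are in the Appendix.

\section{Coverage, dividends and testing}\label{se:def}

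Write $\mu$ for the uniform measure on $2^N$, and $x_A(T)=\mathbf 1[A\subseteq T]$. Every $g:2^N\to\mathbb R$ has a unique expansion $g=\sum_A\hat g(A)x_A$. Its coefficients
\[
\hat g(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}g(B)
\]
are the Harsanyi \emph{dividends}, or M\"obius coefficients, of $g$. Call $g$ \emph{positive} if $\hat g(A)\ge0$ for all $A\ne\varnothing$; the constant term is unrestricted. The function
\begin{equation}\label{eq:dual}
f(S)=g(N)-g(N\setminus S)
\end{equation}
has weights $w_A=\hat g(A)$. Hence $f$ is a coverage function if and only if $g$ is positive.

A function is \emph{$\varepsilon$-far} from a class if it differs from each member on a family of sets of measure greater than $\varepsilon$. An \emph{$\varepsilon$-tester} for the class is a randomized algorithm that adaptively queries exact values. It accepts each member, and rejects each $\varepsilon$-far function, with probability at least $2/3$. Its running time is unrestricted.

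Given constants $c,C>0$, we consider three properties of a set function $f$:
\begin{description}
\item[INT] \emph{integrality}: $f$ takes values in $\{0,1,\ldots,\lfloor2^{Cn}\rfloor\}$.
\item[LOC] \emph{local consistency}: for every family $Q$ of at most $2^{cn}$ sets, some coverage function agrees with $f$ on $Q$.
\item[FAR] \emph{distance}: $f$ is $\varepsilon$-far from the coverage functions.
\end{description}
Monotonicity and submodularity are defined by inequalities among at most four values. For large $n$, \textbf{LOC} therefore implies both.

\section{The exponential lower bound}\label{se:main}

Our main result is that these properties can hold together, for functions that no efficient algorithm can tell apart from coverage functions.

\begin{theorem}\label{T:main}
There are absolute constants $c,C>0$ with the following property. For every fixed $0<\varepsilon<1/4$ and all sufficiently large $n$, there are random set functions $f_0,f_1$ on $n$ items such that:
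\begin{enumerate}
\item $f_0$ is always a coverage function satisfying \textbf{INT};
\item $f_1$ satisfies \textbf{INT}, \textbf{LOC} and \textbf{FAR} with probability $1-o(1)$;
\item every adaptive randomized algorithm making at most $2^{cn}$ queries satisfies
\[
\mathbb P(\text{reject }f_0)\ge\mathbb P(\text{reject }f_1)-o(1).
\]
\end{enumerate}
Consequently, $\varepsilon$-testing coverage functions takes $2^{\Theta(n)}$ queries, even if the input is promised to satisfy \textbf{INT} and \textbf{LOC}.
\end{theorem}

We construct the functions $g$ of equation~\eqref{eq:dual}. The constants are chosen to keep the arithmetic simple, and the resulting $c$ is extremely small. All statements below are for sufficiently large $m$.

\paragraph{Blocks} Fix $q=2^{1024}-1$. For now, let $n=2qm$, and split $N$ into blocks $N_1,\ldots,N_m$ of size $2q$. Identify $T\subseteq N$ with $(T_1,\ldots,T_m)\in\Sigma^m$, where $T_j=T\cap N_j$ and $\Sigma$ is the family of subsets of one block. For $J\subseteq[m]$, put
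\[
N_J=\bigcup_{j\in J}N_j,\qquad P_J(T)=\prod_{j\in J}(1+|T_j|),\qquad P=P_{[m]},\qquad D=(q+1)^m=2^{1024m}.
\]
Then $1\le P\le2^mD$. A set is \emph{thin} if it has at most one item in each block. A function is \emph{block-affine} if its dividends vanish outside the thin sets. Equivalently, it is affine in the indicator variables of each block when the other blocks are fixed.

Write $\binom m{\le k}=\sum_{i\le k}\binom mi$. Let $k=\lfloor\kappa m\rfloor$, where the constant $\kappa>0$ is small enough that
\begin{equation}\label{eq:k}
k\le m/20\qquad\text{and}\qquad\binom m{\le k}|\Sigma|^{3k}\le2^m.
\end{equation}
The query budget is $K=\lfloor e^{\lambda k}\rfloor$, where $\lambda=1/(10|\Sigma|)$. Thus $K=2^{\Omega(m)}$.

\paragraph{The positive functions} For each $J\subseteq[m]$ of size $k$, take
\begin{enumerate}
\item a \emph{main atom} $x_AP_{[m]\setminus J}$, with range $1$, for every thin $A\subseteq N_J$;
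\item a \emph{masking atom} $x_A$, with range $2^{3m+1}\sqrt D$, for every $A\subseteq N_J$.
\end{enumerate}
By \eqref{eq:k}, there are at most $2^m$ atoms of each kind. List them all as $a_i$, with ranges $L_i$. Put $\gamma=1/\big(D\,((2q+1)!)^m\big)$. Draw the $\omega_i$ independently and uniformly from $\gamma\mathbb Z\cap[0,L_i]$, and set
\[
g_\omega=\sum_i\omega_ia_i.
\]
Every atom has non-negative dividends, so $g_\omega$ is positive. The main atoms contribute a block-affine function bounded by $4^mD$. The masking atoms contribute dividends whose sum is at most
\[
M=2^{4m+1}\sqrt D.
\]
Call $\omega$ \emph{interior} if every $\omega_i$ is at least $4^{-m}L_i$ away from both $0$ and $L_i$. By a union bound, this fails with probability at most $4\cdot2^{-m}$.

\paragraph{The perturbation} Divide each block into $q$ pairs. For $1\le i\le q$, let $y_{j,i}$ be the difference between the two indicator variables in pair $i$ of block $j$, and let $y_{j,0}=1$. With independent standard Gaussians $\sigma_\alpha$, define
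\begin{equation}\label{eq:h}
h^\circ=\sum_{\alpha\in\{0,\ldots,q\}^m}2^{9m}\sigma_\alpha\prod_{j=1}^my_{j,\alpha_j}.
\end{equation}
Obtain $h$ by rounding each of the $D$ coefficients $2^{9m}\sigma_\alpha$ to the nearest multiple of $1/D$. Then $h$ is block-affine, and $|h-h^\circ|\le1/2$. Call $h$ \emph{tame} if
\begin{equation}\label{eq:tame}
|h(T)|\le2^{10m}\sqrt{P(T)}\qquad\text{for all }T\subseteq N.
\end{equation}

\begin{lemma}\label{L:h}
The function $h$ is tame with probability $1-o(1)$. Further, for all but a $2^{-m}$ fraction of the sets $T$, the standard deviation of $h^\circ(T)$ is at least $\tau=2^{8m}\sqrt D$.
\end{lemma}

The two hard instances are $g_\omega$ and $g_\omega+h$. We first show that $K$ queries do not separate them. The tool is a form of Newton interpolation in which the nodes are chosen greedily.

\begin{lemma}\label{L:interp}
Let $\Sigma_0\subseteq\Sigma$. Let $Q\subseteq\Sigma^m$ have at most $K$ points, each with at least $3m/10$ coordinates in $\Sigma_0$. For every $\eta:\Sigma^m\to\mathbb R$, there are at most $\binom m{\le k}$ functions $\eta_v$ whose sum agrees with $\eta$ on $Q$, and such that:
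\begin{enumerate}
\item each $\eta_v$ depends on at most $k$ blocks;
\item each value of $\eta_v$ is a signed sum of at most $2^k$ values of $\eta$, taken at points with at least $m/8$ coordinates in $\Sigma_0$;
\item if $P\eta$ is block-affine, then so is each $P\eta_v$.
\end{enumerate}
\end{lemma}

Applying this once for each kind of atom gives:

\begin{prop}\label{P:shift}
Let $h$ be tame, and let $Q$ be a family of at most $K$ sets. There are $z_i\in\gamma\mathbb Z$, depending only on $h$ and $Q$, such that $|z_i|\le4^{-m}L_i$ and $h=\sum_iz_ia_i$ on $Q$. In particular, if $\omega$ is interior, then $g_\omega+h$ agrees on $Q$ with the positive function $g_{\omega+z}$.
\end{prop}

A small shift of $\omega$ is undetectable, even though the shift depends on the queries. This step is analogous to the lower bound for linear properties of \citet{bhr}.

\begin{prop}\label{P:ind}
For every tame $h$ and every adaptive randomized algorithm making at most $K$ queries,
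\[
\mathbb P(\text{reject }g_\omega)\ge\mathbb P(\text{reject }g_\omega+h)-4\cdot2^{-m}.
\]
\end{prop}

Now consider a positive function $g'$ that agrees with $g_\omega+h$ on more than three quarters of the sets. We constrain it in three steps. First, its constant term cannot be very large:

\begin{lemma}\label{L:const}
Let $g'=c_0+\psi$ be positive, with $\psi(\varnothing)=0$. Suppose that $|g'|\le\Gamma$ on a family $U$ with $\mu(U)>3/4$. Then $|c_0|\le(2n+1)\Gamma$, and $\psi\le(2n+2)\Gamma$ on $U$.
\end{lemma}

Second, its dividends on large sets contribute little:

\begin{lemma}\label{L:large}
Let $g$ be the sum of a block-affine function and a function whose dividends are non-negative with sum at most $M$. Let $g'$ be positive and agree with $g$ on a family $U$ of measure $1-\delta$. Then there is $G\subseteq U$ with $\mu(G)\ge1-4\delta-o(1)$ such that
\[
\sum_{A\subseteq T,\ |A|>2m}\hat g'(A)\le n^2M\qquad\text{for all }T\in G.
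\]
The $o(1)$ term depends only on $m$.
\end{lemma}

Third, we may ignore small sets that rarely occur inside members of $G$. The next lemma is a monotone form of DNF sparsification \citep{lz,lwz}, for which we include a short proof.

\begin{lemma}\label{L:rare}
Let $G\subseteq2^N$. Let $\mathcal A$ be a family of sets of size at most $d$, each satisfying $\mu\{T\in G:A\subseteq T\}\le\rho$. Then
\[
\mu\{T\in G:A\subseteq T\text{ for some }A\in\mathcal A\}\le\sqrt\rho\,(1+\sqrt2)^d.
\]
\end{lemma}

The remaining dividends have a bounded sum. Sampling them, as in Maurey's empirical method \citep{pisier}, reduces the possible repairs to a short list:

\begin{prop}\label{P:net}
There is a family $\mathcal N$ of functions, depending only on $m$ and with $\ln|\mathcal N|=O(m8^{-m}D)$, for which the following holds. Fix $\varepsilon<1/4$. If $h$ is tame and $g_\omega+h$ is not $\varepsilon$-far from the positive functions, then some $\varphi\in\mathcal N$ satisfies
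\[
\mu\big\{T:|g_\omega(T)+h^\circ(T)-\varphi(T)|\le\tau/m\big\}\ge1-4\varepsilon-o(1).
\]
\end{prop}

This list is too short to fit the random function \eqref{eq:h}:

\begin{prop}\label{P:far}
Fix $\varepsilon<1/4$. With probability $1-o(1)$ over $\sigma$, uniformly in $\omega$, the function $g_\omega+h$ is $\varepsilon$-far from the positive functions.
\end{prop}

Theorem~\ref{T:main} follows from Propositions~\ref{P:shift}, \ref{P:ind} and \ref{P:far}, through equation~\eqref{eq:dual}.

\section{Applications}\label{se:app}

Throughout this section, $0<\varepsilon<1/4$ is fixed.

\subsection{Feature interactions}

Let $g(T)$ be a model's prediction when the features in $T$ take their observed values and the others take baseline values. The dividend $\hat g(A)$ is the pure interaction among the features in $A$. Thus $g$ is positive when no main effect or interaction lowers the prediction.

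\begin{corollary}\label{C:int}
$\varepsilon$-testing whether a function of $n$ binary features is positive takes $2^{\Theta(n)}$ evaluations.
\end{corollary}

\subsection{Random utility}

A \emph{choice system} assigns to each non-empty slate of items a probability distribution on that slate. It is a \emph{random utility model} if it arises by drawing a random ranking of all items and choosing the slate's highest-ranked member. \citet{falmagne} characterized these models by the exponentially many inequalities of \citet{bm}.

Let a query return the exact distribution on a slate, and measure distance by the fraction of slates whose distributions differ. The connection between random utility and coverage is known \citep[e.g.][]{cgkpt}. Here it shows that no subexponential check can replace the full characterization.

\begin{corollary}\label{C:rum}
$\varepsilon$-testing whether a choice system on $n$ items is a random utility model takes $2^{\Theta(n)}$ queries. Further, there is a constant $c'>0$ such that, for large $n$, some choice system is $\varepsilon$-far from the random utility models but agrees with one of them on any $2^{c'n}$ slates.
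\end{corollary}

\subsection{Bounded range}

The values in Theorem~\ref{T:main} have $O(n)$ bits. A linear number of bits is necessary for an exponential bound:

\begin{corollary}\label{C:range}
For functions with values in $\{0,\ldots,B\}$, coverage can be $\varepsilon$-tested with $O(nB+1/\varepsilon)$ queries. When $B$ and $n$ are sufficiently large, $\min\{B,2^n\}^{\Omega(1)}$ queries are necessary.
\end{corollary}

\section{Conclusions}\label{se:conc}

Testing coverage in Hamming distance takes exponentially many queries, as does testing for non-negative interactions or random utility. We have not determined the best constant in the exponent, nor the complexity at distances of $1/4$ and above. Our hard instances are numerically very close to coverage functions, as the $\ell_p$ testers of \citet{bb} require. The results therefore give a reason to validate these models in a metric that tolerates small numerical errors.

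\section{Ethics statement}

This work is mathematical and uses no data about people.

\section{Reproducibility statement}

Section~\ref{se:main} specifies the construction in full. The Appendix proves every result and states the outside facts that it uses.

\appendix

\bigskip\noindent
Appendix~\ref{S:tree} describes the interpolation procedure and proves Lemma~\ref{L:interp}. Appendix~\ref{S:proofs} proves the other results. The lower bounds use two standard facts.
\begin{description}
\item[F1] Let $Y\subseteq2^N$ be closed under supersets. Let $\mathrm{Inf}_i(Y)$ be the probability that toggling item $i$ changes whether a uniform set belongs to $Y$. Then $\sum_i\mathrm{Inf}_i(Y)\le\sqrt n$ \citep[Chapter~2]{od}.
\item[F2] If $\sigma$ is a standard Gaussian vector and $\Phi$ is $L$-Lipschitz in the Euclidean norm, then $\mathbb P(\Phi(\sigma)\ge\mathbb E\Phi+t)\le e^{-t^2/(2L^2)}$ for $t>0$ \citep[Theorem~5.6]{blm}.
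\end{description}

\section{The interpolation tree}\label{S:tree}

For $j\in[m]$ and $s\in\Sigma$, let $R_{j,s}\eta$ be the function obtained from $\eta$ by fixing coordinate $j$ to $s$. Let $\Delta_{j,s}\eta=\eta-R_{j,s}\eta$. Operators acting on different coordinates commute, and $\Delta_{j,s}\eta$ vanishes wherever $T_j=s$.

We grow a binary tree. Each node $v$ carries a set $I_v$ of processed coordinates, a function $\eta_v$, and a set $Q_v\subseteq Q$ of \emph{survivors}. The root carries $\varnothing$, $\eta$ and $Q$. A node without survivors is discarded. A node with survivors and $I_v=[m]$ is a leaf.

At any other node, choose $j\notin I_v$ and $s\in\Sigma$ such that at least $\lambda|Q_v|$ survivors have $T_j=s$. If $|I_v|<m/5$, also require that $s\in\Sigma_0$. Such a choice exists. When $|I_v|<m/5$, each survivor has at least $m/10$ unprocessed coordinates in $\Sigma_0$, and we average over at most $m|\Sigma|$ pairs $(j,s)$. Otherwise, we take the most frequent symbol in any unprocessed coordinate.

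Both children add $j$ to $I_v$. The first carries $R_{j,s}\eta_v$ and all of $Q_v$. The second carries $\Delta_{j,s}\eta_v$ and the survivors with $T_j\ne s$.

\begin{proof}[Proof of Lemma~\ref{L:interp}]
Each node's function is the sum of its children's functions. As the operators commute, $\eta_v$ vanishes on $Q\setminus Q_v$. Discarded nodes thus contribute nothing on $Q$, and the leaf functions sum to $\eta$ there.

If the path to a leaf $v$ applies $d$ difference operators, then
\[
1\le|Q_v|\le(1-\lambda)^dK\le e^{\lambda(k-d)},
\]
so $d\le k$. A leaf is determined by its sequence of $m$ binary choices. Hence there are at most $\binom m{\le k}$ leaves.

A leaf function depends only on its $d$ differenced coordinates, which proves (1). Expanding the differences writes each of its values as a signed sum of $2^d$ values of $\eta$. In each term, every other coordinate holds its chosen symbol. At least $m/5-k\ge m/8$ of those symbols lie in $\Sigma_0$, which proves (2).

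Finally,
\[
P(T)\,(R_{j,s}\eta)(T)=\frac{1+|T_j|}{1+|s|}\,\big(R_{j,s}(P\eta)\big)(T).
\]
The right-hand side is block-affine whenever $P\eta$ is. Both kinds of operator therefore preserve this property, which proves (3).
\end{proof}

\section{Proofs}\label{S:proofs}

\begin{proof}[Proof of Lemma~\ref{L:h}]
Let $d_j(T)$ count the pairs in block $j$ with exactly one item in $T$. Then $h^\circ(T)$ is a centred Gaussian with variance $2^{18m}V(T)$, where
\[
1\le V(T)=\prod_j(1+d_j(T))\le P(T).
\]
Except with probability $2^n\cdot2e^{-2n}$, we have $|h^\circ(T)|\le2\sqrt n\,2^{9m}\sqrt{V(T)}$ for all $T$. This implies \eqref{eq:tame}.

For uniform $T$, the $d_j$ are independent $\mathrm{Binomial}(q,1/2)$ variables, and $\mathbb E[1/(1+d_j)]\le2/(q+1)$. Thus $\mathbb E[1/V]\le2^m/D$. By Markov's inequality, $V\ge4^{-m}D$ outside a family of measure at most $2^{-m}$. This gives the second statement.
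\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:shift}]
Let
\[
Q^+=\{T\in Q:P(T)>\sqrt D\},\qquad\Sigma_0=\{s\in\Sigma:1+|s|\ge2^{256}\}.
\]
If $T\in Q^+$ has $t$ coordinates in $\Sigma_0$, then
\[
512m<\log_2P(T)\le1025t+256(m-t),
\]
so $t>3m/10$.

\textbf{Main atoms:} Apply Lemma~\ref{L:interp} to $\eta=h/P$ on $Q^+$. The values of $\eta$ lie in $\gamma\mathbb Z$, since $P(T)$ divides $((2q+1)!)^m$. At a point with at least $m/8$ coordinates in $\Sigma_0$, we have $P\ge2^{32m}$, so $|\eta|\le2^{-6m}$ by \eqref{eq:tame}. Each $\eta_v$ therefore takes values in $\gamma\mathbb Z$ and is bounded by $2^k2^{-6m}$. By \eqref{eq:k}, the sum $F=\sum_v\eta_v$ satisfies $|F|\le1$ everywhere. Also, $PF=h$ on $Q^+$.

For each $v$, choose a set $J$ of exactly $k$ blocks that includes those on which $\eta_v$ depends. Then
\[
P\eta_v=P_{[m]\setminus J}\cdot(P_J\eta_v).
\]
The left-hand side is block-affine. Setting the blocks outside $J$ to $\varnothing$ shows that $P_J\eta_v$ is block-affine too. Expanding $P_J\eta_v$ in dividends thus writes $P\eta_v$ as a combination of main atoms.

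Each of these dividends is a signed sum of at most $|\Sigma|^k$ values of $P_J\eta_v$, and $P_J$ is an integer no larger than $|\Sigma|^k$. Summing over $v$, we obtain $PF$ as a combination of main atoms. Its coefficients lie in $\gamma\mathbb Z$ and are bounded by
\[
\binom m{\le k}|\Sigma|^{2k}\,2^k\,2^{-6m}\le2^{-5m}\le4^{-m}.
\]

\textbf{Masking atoms:} Let $r$ equal $h-PF$ on $Q$ and zero elsewhere. It takes values in $\gamma\mathbb Z$ and vanishes on $Q^+$. On $Q\setminus Q^+$, we have $|PF|\le\sqrt D$ and $|h|\le2^{10m}D^{1/4}\le\sqrt D$. Hence $|r|\le2\sqrt D$ everywhere.

Apply Lemma~\ref{L:interp} to $r$ on $Q$, this time with $\Sigma_0=\Sigma$, and expand each resulting function in dividends. On $Q$, this writes $r$ as a combination of masking atoms. Its coefficients lie in $\gamma\mathbb Z$ and are bounded by
\[
\binom m{\le k}|\Sigma|^k\,2^k\cdot2\sqrt D\le2^{m+1}\sqrt D=4^{-m}\cdot2^{3m+1}\sqrt D.
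\]
Adding the two combinations gives $h$ on $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:ind}]
Condition on the algorithm's random bits, so that it becomes a decision tree. Fix a rejecting leaf. Let $Q$ be the sets queried on the path to it, and take $z$ from Proposition~\ref{P:shift}.

Suppose that $\omega$ is interior and that $g_\omega+h$ reaches this leaf. Then $\omega+z$ is also a possible coefficient vector. The function $g_{\omega+z}$ gives the same answers on $Q$, so it reaches the same leaf. The map $\omega\mapsto\omega+z$ is injective, and $\omega$ is uniform. Hence
\[
\mathbb P(g_\omega\text{ reaches the leaf})\ge\mathbb P(\omega\text{ is interior and }g_\omega+h\text{ reaches the leaf}).
\]
Now sum over the rejecting leaves.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:const}]
As $\psi\ge0$, it suffices to find one $T\in U$ with $\psi(T)\le2n\Gamma$. Suppose there is none.

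For $S\subseteq N$, write $S_{<i}=S\cap\{1,\ldots,i-1\}$. Call $i\in N$ \emph{steep} for $S$ if
\[
\psi(S_{<i}\cup\{i\})-\psi(S_{<i})>2\Gamma.
\]
By telescoping, each $T\in U$ contains an item that is steep for $T$. Let $i(T)$ be the least such item, and put $T^-=T\setminus\{i(T)\}$. Since the dividends of $\psi$ are non-negative, an item's increment can only grow with the set that it joins. Thus $\psi(T)-\psi(T^-)>2\Gamma$, and so $T^-\notin U$.

Suppose that $S=T^-$. The sets $S$ and $T$ agree below $i(T)$. Hence $i(T)$ is steep for $S$, and $S$ contains neither $i(T)$ nor any smaller item that is steep for $S$. Distinct preimages $T$ of $S$ have distinct $i(T)$. If $S$ has at least $j$ preimages, it therefore has at least $j$ steep items and omits the first $j$ of them.

Reveal a uniform $S$ in increasing order. Whether $i$ is steep is known before we learn whether $i\in S$, so the last event has probability at most $2^{-j}$. Counting preimages gives
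\[
\mu(U)\le\sum_{j\ge1}\min\{1-\mu(U),2^{-j}\}\le2(1-\mu(U))+\tfrac14.
\]
This contradicts $\mu(U)>3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:large}]
Let $E$ consist of all two-element sets that lie within a block, so that $|E|=m\binom{2q}2$. For $e\in E$, an \emph{$e$-square} consists of the four sets with a given intersection with $N\setminus e$. Define
\[
Y_e=\Big\{T:\sum_{e\subseteq A\subseteq T\cup e}\hat g'(A)>M\Big\}.
\]
This family is closed under supersets, and it is a union of $e$-squares.

The displayed sum is the second difference of $g'$ on the $e$-square through $T$. If that square lies in $U$, the sum equals the second difference of $g$. The latter is at most $M$, as the block-affine part contributes zero. Thus every $e$-square in $Y_e$ has a corner outside $U$.

Let $X(T)$ count the $e\in E$ with $T\in Y_e$, and put $G=\{T\in U:X(T)\le m\}$. A set $A$ with $|A|>2m$ contains
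\[
\sum_j\binom{|A\cap N_j|}2\ge|A|-m>m
\]
members of $E$. If also $A\subseteq T\in G$, then one of these members $e$ has $T\notin Y_e$. Summing the definition of $Y_e$ over all $e$ with $T\notin Y_e$ bounds the total dividend of such $A$ by $|E|M\le n^2M$.

It remains to bound $\mu(G)$. Draw $e_1,\ldots,e_t$ independently and uniformly from $E$, where $t=\lceil n^{1/8}\rceil$. Let $Z_a$ be the union of the $e_a$-squares that lie in $Y_{e_a}$ and are disjoint from $Y_{e_b}$ for all $b<a$. Put $Y=\bigcup_aY_{e_a}$ and $Z=\bigcup_aZ_a$. Then
\[
G^c\subseteq(U^c\cup Z)\ \cup\ (Y\setminus Z)\ \cup\ (\{X>m\}\setminus Y).
\]
We bound the three terms in turn.

The $Z_a$ are pairwise disjoint, and at least a quarter of each lies outside $U$. Hence
\[
\mu(U^c\cup Z)\le4\mu(U^c\cap Z)+\mu(U^c\setminus Z)\le4\delta.
\]

Next, let $T\in Y\setminus Z$, and let $a$ be the first index with $T\in Y_{e_a}$. For some $b<a$, the $e_a$-square through $T$ meets both $Y_{e_b}$ and its complement. When $e_a=\{i,i'\}$, the fraction of such squares is at most $2\,\mathrm{Inf}_i(Y_{e_b})+2\,\mathrm{Inf}_{i'}(Y_{e_b})$. Every item lies in equally many members of $E$, and $e_a$ is independent of $e_b$. By \textbf{F1}, this fraction has expectation at most $4/\sqrt n$. Thus
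\[
\mathbb E\,\mu(Y\setminus Z)\le2t^2/\sqrt n=o(1).
\]

Finally, a set $T$ with $X(T)>m$ lies outside $Y$ with probability at most $\big(1-1/\binom{2q}2\big)^t=o(1)$. Taking expectations gives $\mu(G^c)\le4\delta+o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:rare}]
List $\mathcal A$ as $A_1,A_2,\ldots$. Let $C_i$ consist of the sets that contain $A_i$ but no earlier member. Then $C_i=\{A_i\cup S:S\in H_i\}$, where $H_i\subseteq2^{N\setminus A_i}$ is closed under subsets.

Let $\mu_p$ be the law of a set that includes each item independently with probability $p$, and take $p=1-1/\sqrt2$. The union of two independent such sets is uniform. If the union lies in $H_i$, then so do both sets. Hence $\mu_{1/2}(H_i)\le\mu_p(H_i)^2$, and
\[
\mu_p(C_i)=p^{|A_i|}\mu_p(H_i)\ge p^{|A_i|}\sqrt{2^{|A_i|}\mu(C_i)}\ge(\sqrt2-1)^d\sqrt{\mu(C_i)}.
\]
The $C_i$ are disjoint, so $\sum_i\sqrt{\mu(C_i)}\le(1+\sqrt2)^d$. The result follows by summing
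\[
\mu(G\cap C_i)\le\min\{\rho,\mu(C_i)\}\le\sqrt{\rho\,\mu(C_i)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:net}]
Let $\mathcal N$ consist of the functions
\[
c_1+2^{12m}(x_{A_1}+\cdots+x_{A_t}),
\]
where $c_1$ is an integer with $|c_1|\le8^mD$, where $t\le3\cdot8^{-m}D$, and where the $A_i\subseteq N$ may repeat. Then $\ln|\mathcal N|=O(m8^{-m}D)$.

Put $g=g_\omega+h$. Suppose that a positive $g'=c_0+\psi$, with $\psi(\varnothing)=0$, agrees with $g$ on a family $U$ of measure at least $1-\varepsilon$. As $h$ is tame,
\begin{equation}\label{eq:sup}
|g|\le4^mD+M+2^{10m}\sqrt{2^mD}\le5^mD.
\end{equation}
By Lemma~\ref{L:const}, $|c_0|\le8^mD$, and $\psi\le8^mD$ on $U$. Take $G\subseteq U$ from Lemma~\ref{L:large}.

Among the non-empty sets $A$ of size at most $2m$, let $\mathcal A$ contain those with
\[
\mu\{T\in G:A\subseteq T\}\le2^{-6m},
\]
and let $\mathcal H$ contain the rest. Remove from $G$ every set that contains a member of $\mathcal A$, and call the remainder $G'$. By Lemma~\ref{L:rare}, we remove measure at most $\big((1+\sqrt2)^2/8\big)^m=o(1)$. Thus $\mu(G')\ge1-4\varepsilon-o(1)$.

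Write $\psi_{\mathcal H}=\sum_{A\in\mathcal H}\hat g'(A)x_A$. Then
\begin{equation}\label{eq:trunc}
0\le\psi-\psi_{\mathcal H}\le n^2M\quad\text{on }G',\qquad
\sum_{A\in\mathcal H}\hat g'(A)\le2^{6m}\,\mathbb E_\mu[\mathbf 1_G\,\psi]\le2^{9m}D.
\end{equation}

For $A\in\mathcal H$, draw independent Poisson variables $\nu_A$ with means $2^{-12m}\hat g'(A)$, and put
\[
\tilde\psi=2^{12m}\sum_{A\in\mathcal H}\nu_Ax_A.
\]
By \eqref{eq:trunc}, $\mathbb E\sum_A\nu_A\le8^{-m}D$. For $T\in G'$, the variable $\tilde\psi(T)$ has mean $\psi_{\mathcal H}(T)$ and variance
\[
2^{12m}\psi_{\mathcal H}(T)\le2^{15m}D=2^{-m}\tau^2.
\]
By Chebyshev's inequality, it deviates from its mean by more than $\tau/(2m)$ with probability at most $4m^22^{-m}$. Two applications of Markov's inequality now give a realization with $\sum_A\nu_A\le3\cdot8^{-m}D$ in which such deviations occupy measure at most $12m^22^{-m}$ within $G'$.

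Let $c_1$ be the integer nearest to $c_0$, and take $\varphi=c_1+\tilde\psi\in\mathcal N$. On the rest of $G'$,
\[
|g_\omega+h^\circ-\varphi|\le\tfrac12+\tfrac12+n^2M+\frac\tau{2m}\le\frac\tau m,
\]
since $M/\tau=2^{1-4m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:far}]
Fix $\omega$ and $\varphi\in\mathcal N$. Let $\chi(x)=\min\{1,\max\{0,2-|x|\}\}$, and define
\[
\Phi(\sigma)=\mathbb E_{T\sim\mu}\,\chi\Big(\frac m\tau\big(g_\omega(T)+h^\circ(T)-\varphi(T)\big)\Big).
\]
This is at least the measure appearing in Proposition~\ref{P:net}. By Lemma~\ref{L:h} and the bound on a Gaussian density,
\[
\mathbb E\Phi\le2^{-m}+\frac4{m\sqrt{2\pi}}\le\frac2m.
\]

The products in \eqref{eq:h} are orthogonal in $L^2(\mu)$ and have norm at most one. As $\chi$ is $1$-Lipschitz, the Cauchy--Schwarz inequality shows that $\Phi$ is Lipschitz with constant $2^{9m}m/\tau=m2^m/\sqrt D$. By \textbf{F2},
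\[
\mathbb P(\Phi\ge3/m)\le\exp\Big(-\frac D{2m^44^m}\Big).
\]
The exponent dominates $\ln|\mathcal N|=O(m8^{-m}D)$. Hence, with probability $1-o(1)$, the function $h$ is tame and $\Phi<3/m$ for every $\varphi\in\mathcal N$. Since $3/m<1-4\varepsilon-o(1)$, Proposition~\ref{P:net} then forces $g_\omega+h$ to be $\varepsilon$-far.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Let $N^+$ be a ground set of arbitrary size $n$. Carry out the construction on a subset $N$ of $2qm$ items, where $m=\lfloor n/(2q)\rfloor$. With $g_0=g_\omega$ and $g_1=g_\omega+h$, set
\[
f_b(S)=\gamma^{-1}\big(g_b(N)-g_b(N\setminus S)\big),\qquad S\subseteq N^+,\quad b\in\{0,1\}.
\]
Both functions are integer-valued, and $f_0$ is a coverage function bounded by $2^{O(m)}$.

Any $K-1$ values of $f_b$ are determined by $K$ values of $g_b$. Choose the absolute constant $c$ so that $2^{cn}\le K-1$ for large $n$. Statement (3) then follows from Proposition~\ref{P:ind} and Lemma~\ref{L:h}.

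With probability $1-o(1)$, the vector $\omega$ is interior, $h$ is tame, and $g_1$ is $\varepsilon$-far from the positive functions. On this event, Proposition~\ref{P:shift} gives \textbf{LOC}. In particular $f_1\ge0$, and \eqref{eq:sup} gives \textbf{INT}.

For \textbf{FAR}, suppose that a coverage function $f'$ agrees with $f_1$ on at least a $1-\varepsilon$ fraction of the sets. By averaging, there is $W\subseteq N^+\setminus N$ such that
\[
T\mapsto g_1(N)-\gamma f'\big((N\setminus T)\cup W\big)
\]
agrees with $g_1$ on at least a $1-\varepsilon$ fraction of $2^N$. If $f'$ has weights $w'_A$, this function is a constant plus $\gamma\sum_{A\cap W=\varnothing}w'_Ax_{A\cap N}$. It is therefore positive, which is a contradiction.

Finally, an $\varepsilon$-tester rejects $f_0$ with probability at most $1/3$, and $f_1$ with probability at least $2/3-o(1)$. By statement (3), it makes more than $2^{cn}$ queries.
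\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:int}]
Apply Propositions~\ref{P:ind} and \ref{P:far} to the functions $T\mapsto g_b(T\cap N)$ on $N^+$. Fixing the items outside $N$ preserves positivity, so the averaging argument above preserves the distance.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:rum}]
Choose $\varepsilon'\in(\varepsilon,1/4)$ and a constant $\ell$ with $(1-2^{-\ell})\varepsilon'\ge\varepsilon$. Split the items into an ordered set $O$ of size $\ell$ and an ordered set $N$. Given a monotone $f$ on $N$ with $f(\varnothing)=0$, put $\bar f=f/(1+f(N))$.

Define a choice system as follows. On a slate $S\cup O'$, with $S\subseteq N$ and $O'\subseteq O$, give each $i\in S$ the probability
\[
\bar f(S_{<i}\cup\{i\})-\bar f(S_{<i}).
\]
Add the remaining probability $1-\bar f(S)$ to the first item of $O'$, or to the first item of $S$ if $O'$ is empty. Each slate's distribution is determined by at most $n+1$ values of $f$.

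Suppose that $f$ is a coverage function. Draw a non-empty $A$ with probability $w_A/(1+f(N))$, and take $A=\varnothing$ with the remaining probability. Rank $A$ first, then $O$, then $N\setminus A$, each in its given order. This random ranking produces the choice system above.

Conversely, take any random utility model and any non-empty $O'\subseteq O$. The item chosen from $S\cup O'$ lies in $S$ exactly when $S$ meets the random set of items ranked above all of $O'$. As a function of $S$, the probability of this event is a coverage function. It equals $\bar f(S)$ whenever the model agrees with our choice system on $S\cup O'$. Thus, if $f$ is $\varepsilon'$-far from coverage, the two systems differ on more than a $(1-2^{-\ell})\varepsilon'$ fraction of the slates.

Both statements now follow from Theorem~\ref{T:main}, applied with $\varepsilon'$ and $n-\ell$ items. Property \textbf{LOC} supplies the monotonicity of $f_1$, and also the agreement with a random utility model on any $2^{c(n-\ell)}/(n+1)$ slates.
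\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:range}]
By M\"obius inversion, an integer-valued coverage function has integer weights. They sum to $f(N)\le B$, so at most $B$ are non-zero. The algorithm of \citet{ch} reconstructs any coverage function with at most $B$ non-zero weights from $O(nB)$ queries. Run it, and reject unless it returns a coverage function within that budget. Then compare its output with $f$ on $O(1/\varepsilon)$ uniform sets, rejecting if they differ.

For the lower bound, the proof of Theorem~\ref{T:main} works for every sufficiently large $m\le n/(2q)$. It produces values of size $2^{O(m)}$ and a bound of $2^{\Omega(m)}$ queries. Take $m$ to be a small constant multiple of $\min\{\log B,n\}$.
\end{proof}

\end{document}
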